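# The Price of Leniency in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The lenient regret of Merlis and Mannor does not charge for arms whose gap is at most $\epsilon$. This lets an algorithm play the remaining arms less often than the Lai–Robbins bound requires. We ask how much *standard* regret this saving costs. We show that the cost is polynomial and find its exact exponent on every problem, for a general class of exploration budgets and for Bernoulli, bounded or Gaussian rewards. For each budget, one variant of Thompson Sampling (TS) attains the best exponent on all problems simultaneously. With Gaussian arms, optimal lenient regret costs a worst-case standard regret of $T^{3/4+o(1)}$, for every $\epsilon>0$. Allowing $c$ times as many plays of each bad arm changes the exponent to $\max\{1/2,1-c/4\}$. Finally, we determine the exponent of the standard regret of $\epsilon$-TS. With a unique best arm, this regret turns from logarithmic to polynomial when the second mean crosses $1-\epsilon$ times the first.

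## 1 Introduction

In a stochastic Multi-Armed Bandit (MAB) problem, an agent plays one of $K$ arms in each round and receives a random reward from it. Its standard regret adds up the gaps between the best arm and the arms it played. Merlis and Mannor (2021) proposed the *lenient regret*, which counts only *bad* arms, those with a gap above $\epsilon$. They proved a lower bound for it, and their algorithm $\epsilon$-TS comes within a factor of four of this bound.

They also observed that an algorithm meeting their bound cannot have subpolynomial standard regret on every problem. This leaves room for anything between a tiny power of $T$ and linear regret, and their simulations of $\epsilon$-TS show both very mild and linear growth. A designer who tolerates near-optimal arms would still prefer the best one. We therefore ask: *among algorithms with optimal or nearly optimal lenient regret, how small can the standard regret be?* Two considerations shape the answer.

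**Free exploration does not remove the cost:** Arms that look near-optimal can be explored without penalty, but the best arm may look bad by chance. With unit-variance Gaussian rewards, an arm whose gap appears to be just above $\epsilon$ may be played only about $\ln T/(2\epsilon^2)$ times. An arm that actually leads by $\Delta$ produces such a sample with probability about $T^{-(\epsilon+\Delta)^2/(4\epsilon^2)}$. For small $\Delta$, this suggests a regret of $T^{3/4}$.

**There need not be a best algorithm:** Once polynomial regret is allowed, an algorithm can improve on some problems at the expense of others, and uniformly optimal algorithms may cease to exist (Salomon et al., 2013). A matching upper bound must therefore come from one algorithm that handles every problem.

In this work, we show that such an algorithm exists and compute its regret exponent. We first formalize budgets for playing bad arms and prove a lower bound for each budget. We then present a TS variant that matches it on every problem. As consequences, we obtain the worst-case tradeoff for Gaussian arms and the best lenient regret compatible with a standard regret of $T^\beta$. Lastly, we apply the same analysis to $\epsilon$-TS.

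### 1.1 Related Work

The closest technical work is that of Fan and Glynn (2024). They show that algorithms attaining the bounds of Lai and Robbins (1985) and Burnetas and Katehakis (1996) have heavy regret tails, caused by early underperformance of the better arms. Their tail exponent is a sum of infima of ratios of divergences. They match it for KL-UCB in exponential families, and Panda and Agrawal (2026) match it for finitely supported rewards. Our exponent has the same form, and our lower bound adapts their change of measure. Their ratios are at least one, so in a correctly specified model the expected regret stays logarithmic. Under leniency the ratios can fall below one, and the algorithm is unconstrained on near-optimal arms. We determine the best use of this freedom.

Salomon et al. (2013) show that allowing regret $T^\beta$ multiplies the classical lower bound by $1-\beta$. The lower bound in Corollary 1 combines their bound with that of Merlis and Mannor, and our contribution there is attainability. Garivier et al. (2016) show that knowing the gap between two Gaussian arms saves a factor of four. Dann et al. (2017) prove that finite sample-complexity guarantees can force linear regret, in the same spirit as our Proposition 1. Sukenik and Merlis (2026) avoid that conflict by measuring the gaps of randomized policies, which is a different criterion.

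Randomizing with probabilities that are exponential in an empirical divergence goes back to Honda and Takemura (2011), and Jin et al. (2022) use it in a TS form. Our split into high and low samples, and the geometric waiting times in Lemma 3, follow Agrawal and Goyal (2013). Here the waiting times may have infinite mean, so we work with fractional moments and multiply them across arms.

## 2 Setting

A problem consists of $K\ge2$ distributions $\nu_1,\dots,\nu_K$ from a model $\mathcal D$. We treat three models, each with the weak topology: Bernoulli distributions, all distributions on $[0,1]$, and Gaussians with unit variance. We call the first two *bounded*. Both are compact.

Let $m(\lambda)$ be the mean of $\lambda$, and write $\mu_a=m(\nu_a)$, $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. We fix $\epsilon>0$ and call arm $a$ *bad* if $\Delta_a>\epsilon$.

The $n$-th play of arm $a$ returns $X_{a,n}\sim\nu_a$, and all these rewards are independent. The first $n$ of them have empirical mean $\hat\mu_{a,n}$ and empirical distribution $\hat\nu_{a,n}$. In the Gaussian model, we instead set $\hat\nu_{a,n}=\mathcal N(\hat\mu_{a,n},1)$. The arm played in round $t$ is $a_t$, and $N_a(T)$ counts the plays of $a$ in rounds $1,\dots,T$.

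We write $d(p,q)$ for the Bernoulli KL divergence, with $d(p,q)=\infty$ when $p<1\le q$, and
$$\mathcal K(\lambda,y)=\inf\{\mathrm{KL}(\lambda,\lambda'):\lambda'\in\mathcal D,\ m(\lambda')>y\}.$$
Throughout, $\inf\emptyset=\infty$, $1/\infty=0$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. Appendix A collects the properties of $\mathcal K$ that we use.

### 2.1 Exploration Rates and Regret Exponents

The standard regret is $R(T)=\sum_a\Delta_a\mathbb E N_a(T)$. An $\epsilon$-gap function $f$ vanishes on $[0,\epsilon]$ and is positive above $\epsilon$. Its lenient regret is $R_f(T)=\sum_af(\Delta_a)\mathbb EN_a(T)$. To follow all tolerance levels at once, we also use
$$R_\delta(T)=\sum_{a:\Delta_a>\delta}\mathbb EN_a(T),\qquad\delta\ge0 .$$
On a fixed problem, $R(T)$ and $R_0(T)$ are within constant factors of each other.

A strategy is *consistent* w.r.t. $f$ if $R_f(T)\le T^{o(1)}$ on every problem. Theorem 1 of Merlis and Mannor (2021) states that every bad arm then satisfies
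$$\liminf_{T\to\infty}\frac{\mathbb EN_a(T)}{\ln T}\ge\frac1{\mathcal K(\nu_a,\mu^*+\epsilon)}.\tag{1}$$
The argument, recalled in Appendix C.4, covers all three models. We study strategies that respect a budget at or above this bound.

**Definition 1.** An *exploration rate* is a continuous function $G$ from $\{(\lambda,y):m(\lambda)\le y-\epsilon\}$ to $(0,\infty]$ such that $G$ is nondecreasing in $y$, $G(\lambda,y)\le\mathcal K(\lambda,y+\epsilon)$, and the finiteness of $G(\lambda,y)$ depends only on $y$. A strategy is *$G$-efficient* if, for every problem and every bad arm,
$$\limsup_{T\to\infty}\frac{\mathbb EN_a(T)}{\ln T}\le\frac1{G(\nu_a,\mu^*)}.$$

The main examples, for $c\ge1$ and $\beta\in[0,1)$, are
$$G_c(\lambda,y)=\frac{\mathcal K(\lambda,y+\epsilon)}c,\qquad G^\beta(\lambda,y)=\mathcal K(\lambda,y+\epsilon)\wedge\frac{\mathcal K(\lambda,y)}{1-\beta}.$$
Since (1) holds arm by arm, $G_1$-efficiency is equivalent to matching the resulting lower bound on $R_f$ on every problem, for any one $f$. A $G_c$-efficient strategy may play each bad arm $c$ times as often.

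For $y<m(\nu)$, let
$$\rho(\nu,y)=\inf\left\{\frac{\mathrm{KL}(\lambda,\nu)}{G(\lambda,y)}:\ \lambda\in\mathcal D,\ m(\lambda)<y-\epsilon,\ \mathrm{KL}(\lambda,\nu)<\infty\right\}.$$
Informally, $T^{-\rho(\nu,y)}$ is the probability that an arm with law $\nu$ spends its whole budget while looking bad next to an arm of mean $y$. For a suboptimal arm $a$, define
$$\sigma_a=\sum_{i:\mu_i>\mu_a}\rho(\nu_i,\mu_a),\qquad\gamma_a=(1-\sigma_a)_+ .$$

**Claim 1.** *Within a problem, $\gamma_a$ is nondecreasing in $\mu_a$, and it vanishes for bad arms. If $G=G_c$ and $y<\mu\le y+\epsilon$, then*
$$\rho(\mathcal N(\mu,1),y)=\frac c4\Big(1+\frac{\mu-y}\epsilon\Big)^2,\qquad\rho(\mathrm{Ber}(\mu),y)=c\,\frac{d(y-\epsilon,\mu)}{d(y-\epsilon,y+\epsilon)},$$
*where the second formula assumes $y>\epsilon$ and $\mu<1$.*

The proof is in Appendix E.

## 3 Lower Bounds

We first show that no efficient strategy can improve on the exponents $\gamma_a$.

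**Theorem 1.** *For every $G$-efficient strategy, every problem and every suboptimal arm $a$ with $\gamma_a>0$,*
$$R_\delta(T)\ge T^{\gamma_a-o(1)}\qquad\text{for all }\delta\in[0,\Delta_a).$$
*In particular, $R(T)\ge T^{\gamma_a-o(1)}$.*

The proof is in Appendix B. To read the bound, take $G=G_c$ and suppose that $\mu_1>\mu_2\ge\dots\ge\mu_K$ with $\Delta_2\le\epsilon$. Under the conditions of Claim 1, the exponent of the standard regret is at least
$$1-\frac c4\Big(1+\frac{\Delta_2}\epsilon\Big)^2\quad\text{(Gaussian)},\qquad1-c\,\frac{d(\mu_2-\epsilon,\mu_1)}{d(\mu_2-\epsilon,\mu_2+\epsilon)}\quad\text{(Bernoulli)}.\tag{2}$$
For $c=1$, the Gaussian exponent increases from $0$ to $3/4$ as $\Delta_2$ decreases from $\epsilon$ to $0$. The Bernoulli exponent converges to the Gaussian one as $\epsilon\to0$ with $\mu_2$ and $\Delta_2/\epsilon$ fixed. Thus a smaller $\epsilon$ narrows the set of affected problems, but does not make the largest exponent small.

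When $\mu_2\ge1-\epsilon$, the Bernoulli exponent equals one. In this regime, insisting on *bounded* lenient regret costs even more.

**Proposition 1.** *In a bounded model, suppose that a strategy has $R_f(T)=O(1)$ on every problem with $\mu^*>1-\epsilon$. Then $R(T)=\Omega(T)$ on every problem with $\mu_1>\mu_2\ge\dots\ge\mu_K$, $\mu_2>1-\epsilon$ and $\Pr\{X_{1,1}<\mu_2-\epsilon\}>0$.*

The linear regret that Merlis and Mannor observed for $\epsilon$-TS is therefore shared by every algorithm with its guarantee.

## 4 Thompson Sampling at the Optimal Price

The lower bound is driven only by samples in which a good arm looks bad. This suggests exploring at the classical rate $\mathcal K$ while an arm looks near-optimal, and reducing exploration only once it looks bad. For $n\ge1$, define
$$D_n(\lambda,y)=\begin{cases}\mathcal K(\lambda,y),&y<m(\lambda)+\epsilon+1/n,\\ \max\{\mathcal K(\lambda,y),G(\lambda,y)\},&\text{otherwise.}\end{cases}$$
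This function is nondecreasing and right-continuous in $y$, and it vanishes for $y<m(\lambda)$. Hence (3) below defines a distribution on $(-\infty,\infty]$.

> **Algorithm 1: $G$-TS.** In each round $t$:
>
> 1. Every unplayed arm sets $\theta_a(t)=\infty$.
> 2. Every arm played $n\ge1$ times independently draws $\theta_a(t)$ with
> $$\Pr\{\theta_a(t)>y\}=\exp\big(-n\,[D_n(\hat\nu_{a,n},y)\wedge n]\big).\tag{3}$$
> 3. An arm with the largest $\theta_a(t)$ is played, with ties broken uniformly.

For $G=G_1$ the rule is simple. Draw $Y$ with the classical tail $\Pr\{Y>y\}=e^{-n\mathcal K(\hat\nu_{a,n},y)}$. Then, outside an event of probability $e^{-n^2}$,
$$\theta_a(t)=\operatorname{median}\{Y-\epsilon,\ \ \hat\mu_{a,n}+\epsilon+1/n,\ \ Y\}.$$
The truncation at $n$ in (3) ensures that no arm is abandoned forever. The margin $1/n$ handles arms whose support begins exactly $\epsilon$ below another arm's mean.

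**Theorem 2.** *For every exploration rate $G$, the algorithm $G$-TS is $G$-efficient. On every problem it has $R(T)=o(T)$, and every suboptimal arm satisfies*
$$\mathbb EN_a(T)\le T^{\gamma_a+o(1)}.$$

By Theorem 1 and Claim 1, $G$-TS therefore has $R_\delta(T)=T^{\gamma_a+o(1)}$, where $a$ is the best arm with $\Delta_a>\delta$. No $G$-efficient strategy has a smaller exponent on any problem, at any level $\delta$.

The contributions of the better arms add up. For Gaussian arms and $G_1$, each contributes more than $1/4$ to $\sigma_a$ when $a$ is not bad. An arm with four strictly better arms is thus played only $T^{o(1)}$ times.

We can also fix the standard regret and optimize the lenient one.

**Corollary 1.** *Let $\beta\in[0,1)$ and let $f$ be an $\epsilon$-gap function. Consider the strategies that are consistent w.r.t. $f$ and have $R(T)\le T^{\beta+o(1)}$ on every problem. All of them satisfy*
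$$\liminf_{T\to\infty}\frac{R_f(T)}{\ln T}\ge\sum_{a:\Delta_a>\epsilon}f(\Delta_a)\max\left\{\frac1{\mathcal K(\nu_a,\mu^*+\epsilon)},\frac{1-\beta}{\mathcal K(\nu_a,\mu^*)}\right\}.$$
*The algorithm $G^\beta$-TS belongs to this class and attains the bound, as a limit, on every problem.*

For Gaussian arms, we also obtain a finite-time bound that holds uniformly over problems.

**Theorem 3.** *In the Gaussian model, let $1\le c\le4$. There is a universal constant $C$ such that $G_c$-TS satisfies, for all problems and all $T\ge2$,*
$$R(T)\le C\Big(\frac{T^{1-c/4}}\epsilon+\sqrt{KT\ln T}+\sqrt{\ln T}\sum_a\Delta_a\Big).$$
*Conversely, the worst-case regret of any $G_c$-efficient strategy, over problems with means in $[0,1]$, is at least $T^{\max\{1/2,\,1-c/4\}-o(1)}$.*

Optimal lenient regret thus costs the exponent $3/4$, and the minimax exponent $1/2$ is available exactly when $c\ge2$. By (2) and Theorem 2, subpolynomial regret on every fixed problem is available exactly when $c\ge4$. Corollary 1 and Theorem 3 are proved in Appendices C.4 and C.5.

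### 4.1 Regret Analysis

The first two lemmas apply to any *sampling policy*. In such a policy, the arms draw independent values $\theta_a(t)$, each from a law determined by its own past rewards, and an arm with the largest value is played. Both $G$-TS and $\epsilon$-TS are of this form.

Let $p_{a,n}(y)$ be the probability that arm $a$ draws a value above $y$ after $n$ plays, given its rewards. Count the *high plays* and the *low rounds*:
$$H_a(T,y)=\sum_{t\le T}\mathbf 1\{a_t=a,\ \theta_a(t)>y\},\qquad L(y)=\sum_{t\ge1}\mathbf 1\{\max_b\theta_b(t)\le y\}.$$
Every play is high or occurs in a low round, so
$$N_a(T)\le H_a(T,y)+L(y)\wedge T.\tag{4}$$
For $v\in(0,\infty)$, say that $a$ is *$v$-light at $y$* if $\sum_n\Pr\{p_{a,n}(y)>e^{-nv}\}<\infty$.

**Lemma 2.** *We have $\mathbb EH_a(T,y)\le\sum_{n\ge0}\mathbb E[1\wedge Tp_{a,n}(y)]$. If $a$ is $v$-light at $y$, then $\mathbb E\big(H_a(T,y)-v^{-1}\ln T\big)_+=O(1)$.*

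Low rounds are controlled by the following sums, which are nondecreasing in $y$:
$$\Phi_i(y,s)=\sum_{n\ge0}\mathbb E\big[(1-p_{i,n}(y))\,p_{i,n}(y)^{-s}\big].$$

**Lemma 3.** *Let $\mathcal X$ be the $\sigma$-field generated by all the rewards $X_{a,n}$. For every arm $i$,*
$$\mathbb E[L(y)\wedge T\mid\mathcal X]\le\sum_{n\ge0}(1-p_{i,n}(y))\big(T\wedge p_{i,n}(y)^{-1}\big).\tag{5}$$
*For every nonempty set $S$ of arms and all $s_i>0$ with $s=\sum_{i\in S}s_i\le1$,*
$$\mathbb E[L(y)\wedge T]\le T^{1-s}\prod_{i\in S}\Phi_i(y,s_i),\tag{6}$$
*provided that the factors are finite.*

The next two lemmas are specific to $G$-TS.

**Lemma 4.** *Under $G$-TS, the following hold.*

*(a) If $z>\mu_a$, then $a$ is $v$-light at $z$ for every $v<\mathcal K(\nu_a,z)$. If $z>\mu_a+\epsilon$, this also holds for every $v<G(\nu_a,z)$.*

*(b) If $y+\epsilon<\mu_i$, then $\Phi_i(y,1)<\infty$.*

*(c) If $x<\mu_i$, $s\in(0,1)$ and $s<\rho(\nu_i,x)<\infty$, then $\Phi_i(y,s)<\infty$ for some $y>x$.*

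**Lemma 5.** *Under $G$-TS, if $\sigma_a=\infty$, then $\mathbb EN_a(T)=O(\ln^5T)$.*

The four lemmas are proved in Appendix C.

*Proof of Theorem 2.* Let arm 1 be optimal, and let $z<\mu^*$. All the probabilities $p_{1,n}(z)$ are positive, and they equal one when $\hat\mu_{1,n}>z$. By the strong law, almost surely only finitely many terms of (5) are nonzero. Letting $T\to\infty$ gives
$$L(z)<\infty\quad\text{almost surely, for every }z<\mu^*.\tag{7}$$
In particular, $\mathbb E[L(z)\wedge T]=o(T)$. Taking $z$ above all suboptimal means and using (4), Lemma 2 and Lemma 4(a), we get $R(T)=o(T)$.

**Efficiency.** Let $a$ be bad and fix $y\in(\mu_a,\mu^*-\epsilon)$. Lemma 4(b) and (6) give $\mathbb EL(y)<\infty$, so it remains to bound $H_a(T,y)$.

Take $z\in(\max\{y,\mu_a+\epsilon\},\mu^*)$ and $v>0$ such that $a$ is $v$-light at $y$. A play with $\theta_a(t)\in(y,z]$ is counted by both $H_a(T,y)$ and $L(z)$. Therefore,
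$$H_a(T,y)\le H_a(T,z)+L(z)\wedge\frac{\ln T}v+\Big(H_a(T,y)-\frac{\ln T}v\Big)_+ .$$
The last term has expectation $O(1)$. The middle term has expectation $o(\ln T)$, by (7) and dominated convergence. Applying Lemmas 2 and 4(a) to the first term gives
$$\limsup_{T\to\infty}\frac{\mathbb EN_a(T)}{\ln T}\le\frac1{G(\nu_a,z)}.$$
Letting $z\uparrow\mu^*$ proves efficiency.

**Exponents.** The case $\sigma_a=0$ is trivial, and Lemma 5 covers $\sigma_a=\infty$. Otherwise, let $S$ be the set of arms with $\mu_i>\mu_a$ and $\rho(\nu_i,\mu_a)>0$.

Any $s\in(0,1\wedge\sigma_a)$ can be written as $\sum_{i\in S}s_i$ with $0<s_i<\rho(\nu_i,\mu_a)$. By Lemma 4(c) and monotonicity, a single $y>\mu_a$ makes all the $\Phi_i(y,s_i)$ finite. Then (4), (6) and Lemmas 2 and 4(a) give
$$\mathbb EN_a(T)=O(\ln T)+O(T^{1-s}).$$
Letting $s\uparrow1\wedge\sigma_a$ completes the proof. ∎

## 5 The Standard Regret of $\epsilon$-TS

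We now turn to the algorithm of Merlis and Mannor, with Bernoulli arms and $\kappa=1-\epsilon>0$. Consider an arm with $n$ plays and empirical mean $x$, where $x=0$ if $n=0$. It draws $\theta=x$ if $x>\kappa$. Otherwise it draws $\theta=\kappa Y$, where $Y\sim\mathrm{Beta}(k+1,n+1-k)$ and $k=\lfloor nx/\kappa\rfloor$.

Let $J(x,y)=d(x/\kappa,y/\kappa)$. For $0<y<\mu<1$, define
$$\tau(\mu,y)=\inf_{0\le x<y}\frac{d(x,\mu)}{J(x,y)}\quad\text{if }y<\kappa,\qquad\tau(\mu,y)=0\quad\text{otherwise.}$$

**Theorem 4.** *Run $\epsilon$-TS on a Bernoulli problem with means in $(0,1)$. For a suboptimal arm $a$, let $\sigma'_a=\sum_{i:\mu_i>\mu_a}\tau(\mu_i,\mu_a)$.*

*(a) If $\sigma'_a>1$, then $\mathbb EN_a(T)=O(\ln T)$.*

*(b) If $a$ is the best arm with $\Delta_a>\delta$, then $R_\delta(T)=T^{(1-\sigma'_a)_++o(1)}$.*

*(c) For $y<\kappa$, we have $\tau(\mu,y)\le\dfrac{\ln(1-\mu)}{\ln(1-y/\kappa)}$, with equality whenever the right side is at least $\kappa$.*

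The proof is in Appendix D. With a unique best arm, the standard regret of $\epsilon$-TS is therefore $O(\ln T)$ if $\mu_2<(1-\epsilon)\mu_1$, and polynomial if $\mu_2>(1-\epsilon)\mu_1$. On any problem covered by the theorem, each arm with $\mu_a<(1-\epsilon)\mu^*$ is played $O(\ln T)$ times. Hence $\epsilon$-TS already has logarithmic regret under multiplicative leniency, a criterion that its authors proposed for future study.

The table evaluates Theorem 4 and formula (2) on three problems simulated by Merlis and Mannor. The entries are exponents of the standard regret.

| $\epsilon$ | Means | $\epsilon$-TS | Best possible with optimal lenient regret |
|---|---|---|---|
| 0.2 | 0.5, 0.45, 0.2 | 0.16 | 0.61 |
| 0.05 | 0.5, 0.4875, 0.425 | 0.04 | 0.61 |
| 0.2 | 0.9, 0.85, 0.6 | 1 | 1 |

The small exponents in the first two rows agree with the good standard regret reported in those simulations. They are possible only because $\epsilon$-TS misses the lenient lower bound by a constant factor. Any algorithm that removes this factor has an exponent above $0.6$ on both problems.

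## 6 Summary and Future Work

We determined the exponent of the standard regret that must be paid for reduced exploration of bad arms. For each budget, one sampling algorithm attains it on every problem and at every tolerance level. The same analysis gives the exponents of $\epsilon$-TS.

Our bounds match up to factors $T^{o(1)}$, and finer results would require a second-order version of Definition 1. Our budgets also apply to each arm separately. This is no restriction for optimal lenient regret or in Corollary 1. However, if only the total $R_f$ must be within a factor $c>1$ of optimal, slack can be moved between arms, and we do not characterize the resulting frontier.

## Appendix A. Useful Results for the Analysis

Here $\hat\nu_n$ and $\hat\mu_n$ are computed from $n$ samples of $\nu\in\mathcal D$, and $\mathbb E[Z;A]$ means $\mathbb E[Z\mathbf 1_A]$.

**Fact 1** (Sanov and Cramér; see Dembo and Zeitouni, 1998). *The function $\mathrm{KL}(\cdot,\nu)$ has compact sublevel sets in $\mathcal D$. For every closed $C\subseteq\mathcal D$,*
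$$\limsup_n\tfrac1n\ln\Pr\{\hat\nu_n\in C\}\le-\inf_{\lambda\in C}\mathrm{KL}(\lambda,\nu).$$

In particular, $\Pr\{\hat\nu_n\notin V\}$ is summable for every neighborhood $V$ of $\nu$.

We also need the following form of Varadhan's upper bound. If $C$ is compact, $F:C\to\mathbb R$ is continuous and $F<\mathrm{KL}(\cdot,\nu)$ on $C$, then
$$\sum_{n\ge1}\mathbb E\big[e^{nF(\hat\nu_n)};\hat\nu_n\in C\big]<\infty.\tag{8}$$
Indeed, lower semicontinuity gives $\mathrm{KL}(\cdot,\nu)-F\ge2\eta$ on $C$ for some $\eta>0$. Finitely many closed sets $\{j\eta\le F\le(j+1)\eta\}$ cover $C$. By Fact 1, each contributes at most $e^{-n\eta+o(n)}$.

**Fact 2** (Honda and Takemura, 2010; see also Garivier et al., 2022). *In the bounded models, for $0<y<1$,*
$$\mathcal K(\lambda,y)=\max_{0\le u\le1}\mathbb E_{X\sim\lambda}\ln\Big(1-u\frac{X-y}{1-y}\Big).$$

It follows that $\mathcal K(\lambda,y)\le\ln\frac1{1-y}$. The objective is concave in $u$ and zero at $u=0$, so restricting to $u\le1-\eta$ loses at most a factor $1-\eta$. The restricted maximum is jointly continuous in $(\lambda,y)$. Hence $\mathcal K$ is continuous on $\mathcal D\times(0,1)$, as a locally uniform limit.

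For $m(\lambda)<y<1$, data processing and Pinsker's inequality give
$$\mathcal K(\lambda,y)\ge d(m(\lambda),y)\ge2(y-m(\lambda))^2,$$
while $\mathcal K(\lambda,y)=\infty$ for $y\ge1$. In the Gaussian model, $\mathcal K(\lambda,y)=(y-m(\lambda))_+^2/2$. In every model, $\mathcal K$ is therefore a continuous map from $\{m(\lambda)<y\}$ to $(0,\infty]$. This shows that $G_c$ and $G^\beta$ are exploration rates.

Finally, for every $y<m(\nu)$,
$$W(\nu,y):=\sum_{n\ge1}\mathbb E\big[e^{n\mathcal K(\hat\nu_n,y)};\hat\mu_n\le y\big]<\infty.\tag{9}$$
In the Gaussian model, put $\delta=m(\nu)-y$ and integrate over $g=y-\hat\mu_n$:
$$W(\nu,y)=\sum_{n\ge1}\sqrt{\frac n{2\pi}}\int_0^\infty e^{-ng\delta-n\delta^2/2}\,dg=\sum_{n\ge1}\frac{e^{-n\delta^2/2}}{\delta\sqrt{2\pi n}}\le\frac1{\delta^2}.\tag{10}$$

In the bounded models, $W$ is nondecreasing in $y$ and vanishes for $y<0$, so we may assume $y>0$. For small $\eta>0$, the mixture $(1-\eta)\nu+\eta\lambda$ has mean above $y$. Convexity then gives $\mathcal K(\lambda,y)\le(1-\eta)\mathrm{KL}(\lambda,\nu)$. As $\mathcal K(\lambda,y)$ is finite, we have $\mathcal K(\cdot,y)<\mathrm{KL}(\cdot,\nu)$ on $\{m(\lambda)\le y\}$, and (8) applies.

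## Appendix B. Proofs of Lower Bounds

We use the change of measure of Lai and Robbins (1985) in the following form.

**Lemma 1.** *Let the problems $\underline\lambda$ and $\underline\nu$ agree outside a set $S$, with $k_i=\mathrm{KL}(\lambda_i,\nu_i)\in(0,\infty)$ for $i\in S$. Let $g(T)=o(T)$. Suppose that*
$$\Pr_{\underline\lambda}\Big\{\sum_{i\in S}k_iN_i(T)\le g(T)\Big\}\ge q>0$$
*for all $T$ in an infinite set. Then, along this set and for every $\eta>0$,*
$$\mathbb E_{\underline\nu}\sum_{a\notin S}N_a(T)=\Omega\big(Te^{-(1+\eta)g(T)}\big).$$

*Proof.* Let $\ell_{i,n}=\sum_{j\le n}\ln\frac{d\lambda_i}{d\nu_i}(X_{i,j})$. Under $\underline\lambda$, the strong law shows that $\sum_{i\in S}\sup_{n\ge0}(\ell_{i,n}-(1+\eta)k_in)$ is almost surely finite. Choose $z$ such that it exceeds $z$ with probability at most $q/2$. The event
$$A_T=\Big\{\sum_{i\in S}k_iN_i(T)\le g(T),\ \ \sum_{i\in S}\ell_{i,N_i(T)}\le(1+\eta)g(T)+z\Big\}$$
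is determined by the first $T$ rounds, and $\Pr_{\underline\lambda}(A_T)\ge q/2$. The second sum is the log-likelihood ratio of these rounds, so
$$\Pr_{\underline\nu}(A_T)\ge\tfrac q2\,e^{-z-(1+\eta)g(T)}.$$
On $A_T$, the arms outside $S$ are played $T-o(T)$ times. ∎

*Proof of Theorem 1.* Let $S=\{i:\mu_i>\mu_a\}$ and $r>\sigma_a$. For $i\in S$, choose $\lambda_i$ with $m(\lambda_i)<\mu_a-\epsilon$ and $k_i=\mathrm{KL}(\lambda_i,\nu_i)<\infty$, such that
$$\sum_{i\in S}\frac{k_i}{G(\lambda_i,\mu_a)}<r.$$
Leave the other arms unchanged. In the resulting problem $\underline\lambda$, the best mean is $\mu_a$ and all arms of $S$ are bad. Efficiency and Markov's inequality verify the hypothesis of Lemma 1 with $g(T)=r\ln T$, for all large $T$.

In the original problem, every arm outside $S$ has a gap of at least $\Delta_a>\delta$. Hence $R_\delta(T)=\Omega(T^{1-(1+\eta)r})$. Let $\eta\downarrow0$ and $r\downarrow\sigma_a$. ∎

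*Proof of Proposition 1.* Replace $\nu_1$ by its conditional law given $X_{1,1}<\mu_2-\epsilon$. This law has a finite, positive divergence from $\nu_1$. In the new problem, the best mean is $\mu_2>1-\epsilon$ and arm 1 is bad, so $\mathbb EN_1(T)=O(1)$. By Markov's inequality, Lemma 1 applies with $S=\{1\}$ and a constant $g$. ∎

## Appendix C. Proofs of Upper Bounds

### C.1 Proofs of Lemmas 2 and 3

Condition on $\mathcal X$, which fixes all the $p_{a,n}(y)$.

For Lemma 2, a union bound over rounds shows that the $(n+1)$-th play of $a$ is high and occurs by time $T$ with probability at most $1\wedge Tp_{a,n}(y)$. Summing over $n$ gives the first claim. The indices $n<v^{-1}\ln T$ account for at most $v^{-1}\ln T+1$ plays. The expected contribution of the others is at most
$$\sum_n\Pr\{p_{a,n}(y)>e^{-nv}\}+\sum_{n\ge v^{-1}\ln T}Te^{-nv}=O(1).$$

For Lemma 3, fix counts $\mathbf n=(n_i)_{i\in S}$ and let $q=\prod_{i\in S}(1-p_{i,n_i}(y))$. Call a round a *trial* if it starts with these counts and all arms outside $S$ draw values at most $y$. Given the past, a trial is low with probability $q$. If it is not low, an arm of $S$ is played and there are no further trials.

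Thus the number $L_{\mathbf n}$ of low rounds that start with counts $\mathbf n$ satisfies $\Pr\{L_{\mathbf n}\ge k\mid\mathcal X\}\le q^k$. Consequently,
$$\mathbb E[L_{\mathbf n}\wedge T\mid\mathcal X]\le q\Big(T\wedge\frac1{1-q}\Big).$$
Since $L(y)\wedge T\le\sum_{\mathbf n}L_{\mathbf n}\wedge T$, the choice $S=\{i\}$ gives (5).

In general, $1-q\ge p_{i,n_i}(y)$ for every $i\in S$, so the last bound is at most
$$qT^{1-s}(1-q)^{-s}\le T^{1-s}\prod_{i\in S}(1-p_{i,n_i}(y))\,p_{i,n_i}(y)^{-s_i}.$$
For fixed $\mathbf n$, the factors depend on the rewards of different arms and are independent. Taking expectations and summing over $\mathbf n$ gives (6). ∎

### C.2 Proof of Lemma 4

(a) In both cases, continuity gives a neighborhood $V$ of $\nu_a$ on which $D_n(\cdot,z)\wedge n\ge v$ for all large $n$. By Fact 1, $\Pr\{\hat\nu_{a,n}\notin V\}$ is summable.

For the other parts, note that $p_{i,n}(y)=1$ if $n=0$ or $\hat\mu_{i,n}>y$. By (3), for $s\le1$ and $y<\mu_i$,
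$$\Phi_i(y,s)\le W(\nu_i,y)+\sum_{n\ge1}\mathbb E\big[e^{snG(\hat\nu_{i,n},y)};\ \hat\mu_{i,n}\le y-\epsilon\big].\tag{11}$$

(b) Since $G(\lambda,y)\le\mathcal K(\lambda,y+\epsilon)$, the sum in (11) is at most $W(\nu_i,y+\epsilon)$. Both terms are finite by (9).

(c) Write $\rho=\rho(\nu_i,x)$, and first consider a bounded model. Let $C_y=\{\lambda:m(\lambda)\le y-\epsilon\}$.

Since $\rho<\infty$, some $\lambda^0$ has $m(\lambda^0)<x-\epsilon$ and $\mathrm{KL}(\lambda^0,\nu_i)<\infty$. Since $\rho>0$, the value $G(\lambda^0,x)$ is finite. By Definition 1, $G(\cdot,x)$ is then finite on $C_x$.

For $\lambda\in C_x$, the mixture $\lambda^\eta=(1-\eta)\lambda+\eta\lambda^0$ has mean below $x-\epsilon$. Therefore,
$$\rho\,G(\lambda^\eta,x)\le\mathrm{KL}(\lambda^\eta,\nu_i)\le(1-\eta)\mathrm{KL}(\lambda,\nu_i)+\eta\,\mathrm{KL}(\lambda^0,\nu_i).$$
Letting $\eta\downarrow0$ and using $s<\rho$, we obtain
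$$sG(\lambda,x)<\mathrm{KL}(\lambda,\nu_i)\qquad\text{for all }\lambda\in C_x.\tag{12}$$

We claim that (12) remains true with $x$ replaced by some $y\in(x,\mu_i)$. Otherwise, there are $y_k\downarrow x$ and $\lambda_k\in C_{y_k}$ with $sG(\lambda_k,y_k)\ge\mathrm{KL}(\lambda_k,\nu_i)$. A subsequence of $(\lambda_k)$ converges to a point of $C_x$. This point violates (12), by continuity of $G$ and lower semicontinuity of KL.

For such a $y$, the function $sG(\cdot,y)$ is finite and continuous on $C_y$. By (8) and (9), the right side of (11) is finite.

In the Gaussian model, since $s<1$, we can choose $M$ such that $s\mathcal K(\lambda,y+\epsilon)\le\mathcal K(\lambda,y)$ whenever $m(\lambda)\le-M$ and $y\in[x,\mu_i]$. The event $\hat\mu_{i,n}\le-M$ then contributes at most $W(\nu_i,y)$ to the sum in (11). For the rest, use the compact sets $C_y=\{\lambda:-M\le m(\lambda)\le y-\epsilon\}$. Inequality (12) follows from the definition of $\rho$ and the continuity of both sides, and the argument concludes as before. ∎

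### C.3 Proof of Lemma 5

Some arm $i$ with $\mu_i>\mu_a$ has $\rho(\nu_i,\mu_a)=\infty$, which is possible only in a bounded model. Its rewards are almost surely at least $\mu_a-\epsilon$. Otherwise, conditioning on smaller rewards would give a finite ratio in the definition of $\rho$.

Let $\eta=(\ln T)^{-2}$, $y=\mu_a+\eta$ and $\bar y=(\mu_a+\mu_i)/2$, with $T$ large enough that $y\le\bar y$. For $n<1/\eta$ we have $y<\hat\mu_{i,n}+\epsilon+1/n$, so $D_n(\hat\nu_{i,n},y)=\mathcal K(\hat\nu_{i,n},y)$. We use this in (5) for $n<1/\eta$, and Hoeffding's inequality for larger $n$:
$$\mathbb E[L(y)\wedge T]\le W(\nu_i,\bar y)+T\sum_{n\ge\ln^2T}e^{-2n(\mu_i-\bar y)^2}=O(1).$$

Next, $\hat\mu_{a,n}\le\mu_a+\eta/2$ except with probability $e^{-n\eta^2/2}$. On this event, Pinsker's inequality gives $p_{a,n}(y)\le e^{-n\eta^2/2}$. By Lemma 2,
$$\mathbb EH_a(T,y)\le\sum_{n\ge0}\big(e^{-n\eta^2/2}+1\wedge Te^{-n\eta^2/2}\big)=O(\eta^{-2}\ln T).$$
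The result follows from (4). ∎

### C.4 Proof of Corollary 1

Let $a$ be bad and let $h=\liminf_T\mathbb EN_a(T)/\ln T$. Replace $\nu_a$ by any $\nu'$ with $m(\nu')>\mu^*$ and $\mathrm{KL}(\nu_a,\nu')<\infty$, and take $r>h\,\mathrm{KL}(\nu_a,\nu')$. By Markov's inequality and Lemma 1, in the new problem the other arms are played at least $T^{1-r-o(1)}$ times in expectation, along a subsequence.

The bound on the standard regret forces $r\ge1-\beta$. If $m(\nu')>\mu^*+\epsilon$, all the other arms are bad, and consistency alone forces $r\ge1$. Optimizing over $r$ and $\nu'$ gives $h\ge(1-\beta)/\mathcal K(\nu_a,\mu^*)$ and (1), respectively. This proves the lower bound.

For the upper bound, $\mu_i>\mu_a$ implies
$$(1-\beta)\,G^\beta(\lambda,\mu_a)\le\mathcal K(\lambda,\mu_a)\le\mathrm{KL}(\lambda,\nu_i).$$
Hence $\gamma_a\le\beta$ for every suboptimal arm. Theorem 2 now gives both required properties of $G^\beta$-TS. ∎

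### C.5 Proof of Theorem 3

**Low rounds.** Let arm 1 be optimal, $s=c/4$, $\delta>0$ and $y=\mu^*-\delta$. The variable $g=y-\hat\mu_{1,n}$ has law $\mathcal N(-\delta,1/n)$, and $sG_c(\hat\nu_{1,n},y)=(g+\epsilon)^2/8$ when $g\ge\epsilon$. Using $T\wedge\max\{A,B\}\le A+T^{1-s}B^s$ in (5), together with (10),
$$\mathbb E[L(y)\wedge T]\le\frac1{\delta^2}+T^{1-s}\sum_{n\ge1}\mathbb E\big[e^{n(g+\epsilon)^2/8};\,g\ge\epsilon\big].$$
For $g\ge\epsilon$,
$$\frac{(g+\delta)^2}2-\frac{(g+\epsilon)^2}8\ge g\delta+\frac{(g-\epsilon)(3g+\epsilon)}8\ge\epsilon\delta+\frac{\epsilon(g-\epsilon)}2 .$$
The $n$-th expectation is therefore at most $2e^{-n\epsilon\delta}/(\epsilon\sqrt{2\pi n})$, and the sum is at most $\sqrt{2/(\epsilon^3\delta)}$.

When $\delta\ge2\epsilon$, we instead use $D_n(\cdot,y)\le\mathcal K(\cdot,y+\epsilon)$, which gives $\mathbb EL(y)\le W(\nu_1,y+\epsilon)\le4/\delta^2$. In both cases,
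$$\mathbb E[L(\mu^*-\delta)\wedge T]\le\frac4{\delta^2}+\mathbf 1\{\delta<2\epsilon\}\,T^{1-s}\sqrt{\frac2{\epsilon^3\delta}}.\tag{13}$$

**High plays.** Let $y_a=\mu^*-\Delta_a/2$. Except with probability $e^{-n\Delta_a^2/32}$, we have $\hat\mu_{a,n}\le\mu_a+\Delta_a/4$, and then $p_{a,n}(y_a)\le e^{-n\Delta_a^2/32}+e^{-n^2}$. Lemma 2 gives, with a universal constant,
$$\mathbb EH_a(T,y_a)=O\big(\Delta_a^{-2}\ln T+\sqrt{\ln T}\big).$$

**Combining the bounds.** Let $\Delta_0=\sqrt{K\ln T/T}$. Arms with $\Delta_a\le\Delta_0$ cost at most $T\Delta_0$. High plays of the other arms cost $O(K\ln T/\Delta_0+\sqrt{\ln T}\sum_a\Delta_a)$.

Put $\delta_j=2^{j-1}\Delta_0$ for $j\ge0$. Any remaining play of an arm with $\Delta_a\in(2\delta_j,4\delta_j]$ is counted by $L(\mu^*-\delta_j)$. By (13) and two geometric sums, these plays cost at most
$$\sum_{j\ge0}4\delta_j\,\mathbb E[L(\mu^*-\delta_j)\wedge T]=O\Big(\frac1{\Delta_0}+\frac{T^{1-s}}\epsilon\Big).$$
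This proves the upper bound.

For the converse, Theorem 1 and (2), with $\Delta_2\downarrow0$, give the exponent $1-c/4$. Moreover, for $T\ge K-1$, every strategy has regret at least $\sqrt{(K-1)T}/27$ on some Gaussian problem with means in $[0,1]$ (Lattimore and Szepesvári, 2020, Theorem 15.2). ∎

## Appendix D. Proof of Theorem 4

**Tail estimates.** Fix $y\in(0,\kappa)$, and let $p$ be the probability that an arm with $n$ plays and empirical mean $x$ draws a value above $y$. If $x>\kappa$, then $p=1$. Otherwise, the Beta–Binomial identity gives
$$p=\Pr\{\mathrm{Bin}(n+1,y/\kappa)\le\lfloor nx/\kappa\rfloor\}>0.$$
We use three estimates, each uniform in $x$:

1. If $x\le y$, then $p\le e^{-nJ(x,y)}$, by the Chernoff bound.
2. For fixed $y'>y$ and $x\ge y'$, we have $1-p\le e^{-\Omega(n)}$, by Hoeffding's inequality.
3. For all $x$, we have $p\ge e^{-nJ(x\wedge y,\,y)-o(n)}$.

For the third, retain only the binomial term at $k=\lfloor n(x\wedge y)/\kappa\rfloor$. By the method of types, it is at least $(n+2)^{-1}e^{-(n+1)d(k/(n+1),\,y/\kappa)}$. The estimate follows from the uniform continuity of $d(\cdot,y/\kappa)$.

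By the first estimate and Fact 1, arm $a$ is $v$-light at $z\in(\mu_a,\kappa)$ for every $v<J(\mu_a,z)$.

**Low rounds.** Let $0<z<\mu_i\wedge\kappa$. Then $\tau(\mu_i,z)\ge d(z,\mu_i)/J(0,z)>0$. Take $s\in(0,1]$ with $s<\tau(\mu_i,z)$, and fix $y'\in(z,\mu_i\wedge\kappa)$.

The function $d(x,\mu_i)-sJ(x\wedge y,y)$ is positive for all $x\in[0,y']$ when $y=z$. By continuity and compactness, it is bounded below by a positive constant for some $y\in(z,y')$. The third estimate and (8) bound the part of $\Phi_i(y,s)$ where $\hat\mu_{i,n}\le y'$. The second estimate bounds the rest. Thus
$$\Phi_i(y,s)<\infty\quad\text{for some }y\in(z,\kappa).\tag{14}$$
In particular, (6) gives $\mathbb E[L(z)\wedge T]=o(T)$. Hence $L(z)<\infty$ almost surely whenever $0<z<\mu^*\wedge\kappa$.

**Upper bounds.** If $\mu_a\ge\kappa$, then $\sigma'_a=0$ and the bound $N_a(T)\le T$ suffices. Otherwise, apply (14) with $z=\mu_a$ to each better arm. As in the proof of Theorem 2, we get
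$$\mathbb EN_a(T)=O(\ln T+T^{1-s})\qquad\text{for all }s\in(0,1]\text{ with }s<\sigma'_a.$$
This proves (a). Since $\tau(\mu,y)$ is nonincreasing in $y$, worse arms have values of $\sigma'$ that are at least as large. The upper bound in (b) follows.

**Lower bound.** If $\sigma'_a\ge1$, it suffices to note that $R_\delta(T)\ge R_\delta(1)>0$. Otherwise, let $S=\{i:\mu_i>\mu_a\}$ and $r>\sigma'_a$. Choose $0<x_i<z<\mu_a\wedge\kappa$ and $0<v_i<J(x_i,z)$ such that
$$\sum_{i\in S}\frac{d(x_i,\mu_i)}{v_i}<r.$$
If $\mu_a<\kappa$, this is possible by continuity. If $\mu_a\ge\kappa$, it is possible because $J(x_i,z)\to\infty$ as $z\uparrow\kappa$.

Replace each $\mu_i$, $i\in S$, by $x_i$. The best mean becomes $\mu_a$, so $L(z)$ is almost surely finite. By (4) and Lemma 2, $(N_i(T)-v_i^{-1}\ln T)_+$ is bounded in probability for each $i\in S$. Lemma 1 therefore applies with $g(T)=r\ln T$, and letting $r\downarrow\sigma'_a$ completes (b).

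**Closed form.** The ratio defining $\tau(\mu,y)$ equals $r_0=\ln(1-\mu)/\ln(1-y/\kappa)$ at $x=0$. If $r_0\ge\kappa$, the function $d(x,\mu)-r_0J(x,y)$ has second derivative
$$\frac1{x(1-x)}-\frac{r_0}{x(\kappa-x)}\le0.$$
It vanishes at $x=0$ and is positive at $x=y$, so it is nonnegative on $[0,y]$. This proves (c). ∎

## Appendix E. Proof of Claim 1

As $y$ increases, $G(\lambda,y)$ does not decrease and the feasible set defining $\rho(\nu,y)$ grows. Hence $\rho(\nu,y)$ is nonincreasing in $y$, and $\gamma_a$ is nondecreasing in $\mu_a$.

If $a$ is bad and arm 1 is optimal, then $G(\lambda,\mu_a)\le\mathcal K(\lambda,\mu_a+\epsilon)\le\mathrm{KL}(\lambda,\nu_1)$. Thus $\sigma_a\ge1$ and $\gamma_a=0$.

For the formulas, a law with finite divergence from a Bernoulli law is itself Bernoulli. If $y+\epsilon\ge1$, both sides of the Bernoulli formula are zero. In the remaining cases, let $d$ denote the divergence of the Bernoulli or Gaussian family, parametrized by the mean, and let $x_0=y-\epsilon$. Then
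$$\rho=c\inf_{x<x_0}\frac{d(x,\mu)}{d(x,y+\epsilon)}.$$
Let $r\le1$ be the value of this ratio at $x_0$, and set $\phi(x)=d(x,\mu)-r\,d(x,y+\epsilon)$. The two divergences have the same second derivative in $x$, so $\phi$ is convex. Since $\phi(x_0)=0$ and $\phi(\mu)\le0$ with $\mu>x_0$, we have $\phi\ge0$ to the left of $x_0$. By continuity, the infimum equals $r$, which gives both formulas. ∎
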